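# The Garman–Klass data as a sequence of coin tosses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meilijson improved the Garman–Klass volatility estimator by discarding two signs from open, high, low and close data. We show that these signs belong to a longer list. A path splits canonically into *legs*, stretches that begin and end at their own extremes. For every random walk with symmetric atomless increments, the durations of the legs are distributed as the cycle lengths of a uniform permutation, and the heights are conditionally independent. High, low and close are obtained from the heights by fair coin tosses.

In particular, an $n$-step window opens and closes at its extremes with probability exactly $1/n$, as conjectured by Mori, Majumdar and Schehr. For windows of geometric length, symmetric walks are the unique minimizers of this probability. For Brownian motion and symmetric stable processes we obtain a stick-breaking representation of maximum, minimum and endpoint jointly. Finally, for tail parameter in $(4/3,2]$, Meilijson's compression is what allows a quadratic estimator to have finite variance at all.

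**Keywords and phrases:** Garman–Klass, range, fluctuation theory, random permutation, stick-breaking, heavy tails.

**MSC:** 60G50, 60G52, 60C05, 62P05.

## 1 Introduction

A window of prices is usually reported by its *candle* $S_1=(c,h,l)$: the close, high and low, measured from the open. Meilijson (2011) improved on the variance estimator of Garman & Klass (1980) by reflecting the path whenever $c<0$. This leaves $S_2=(C,\Delta,\delta)$, where $C=|c|$ is the body, and the *wicks* $(\Delta,\delta)$ equal $(h-c,-l)$ if $c>0$ and $(c-l,h)$ if $c<0$. He also noted that the wicks are exchangeable. Since
$$C+\Delta+\delta=h-l,\qquad |\Delta-\delta|=|h+l-c|,$$
his compression discards the signs of $c$ and of $h+l-c$.

Both symmetries survive for the heavy tailed random walks that he studied by simulation. This raises a question. *Does the candle hide further signs that are fair for every symmetric walk, and what is left when they are removed?*

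**Legs.** Let $Z_j=X_1+\dots+X_j$, $0\le j\le n$, have i.i.d. atomless increments, and let $(c,h,l)$ be its candle. A *leg* is a stretch of at least one step whose maximum and minimum are at its two ends. It has a direction, a duration, and a height (its range).

Cut the path at its global maximum and minimum. From each of these two times, move outwards to the opposite extreme of the remaining outer part of the path, cut again, and continue. This divides the path into $K$ legs (Lemma 1). Rank their heights as $R_1>\dots>R_K$, so that $R_1=h-l$, and put
$$G_k=R_k-R_{k+1},\qquad R_{K+1}=0.$$
Let $\varepsilon_k=\pm1$ be the direction of the earliest of the $k$ tallest legs. Then (Lemma 2)
$$h=\sum_{\varepsilon_k=1}G_k,\qquad l=-\sum_{\varepsilon_k=-1}G_k,\qquad c=\sum_{k\text{ odd}}\varepsilon_kG_k. \tag{1}$$
In particular $h+l-c=\sum_{k\text{ even}}\varepsilon_kG_k$. Meilijson's two symmetries thus act on the candle by reversing all odd-numbered signs, or all even-numbered signs. In fact each sign can be reversed separately.

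**Cycles and coins.** Let $Y_m$ be the height of an $m$-step walk conditioned to be a leg.

**Theorem 1.** *Let the increments be symmetric.*

*(a) The durations of the legs, as a multiset, are distributed as the cycle lengths of a uniform permutation of $n$ objects.*

*(b) Given the durations, the heights are independent, and a leg of duration $m$ has height distributed as $Y_m$.*

*(c) Given the durations and heights, $(\varepsilon_1,\dots,\varepsilon_K)$ is uniform on $\{-1,1\}^K$.*

Write $D_n$ for the range of an $n$-step walk, $\tau$ for the time of the minimum minus the time of the maximum, and $u_n=\binom{2n}{n}4^{-n}$.

**Corollary 1.** *Let the increments be symmetric.*

*(i) The candle has no wick with probability $1/n$, and two wicks with probability $1-4u_n+1/n$.*

*(ii) For $1\le m\le n$, $P(\tau=m)=\frac1{2m}P(Y_m>D_{n-m})$, with $Y_m$ and $D_{n-m}$ independent. In particular $P(\tau=n)=1/(2n)$.*

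*(iii) For $0<z<1$ and $r>0$,*
$$\sum_{n\ge0}z^nP(D_n\le r)=\exp\sum_{m\ge1}\frac{z^m}{m}P(Y_m\le r).$$

*(iv) List the upper and lower records at times $1,\dots,n$ in order of occurrence. The number of changes of type is distributed as a sum of independent Bernoulli variables with means $1/(2j)$, $j=2,\dots,n$.*

Table 1 gives values for the window lengths used by Meilijson. They hold for every number of degrees of freedom in his simulations.

**Table 1. Distribution-free features of the candle**

| $n$ | no wick | one wick | two wicks | $E[K]$ |
|---|---|---|---|---|
| 10 | 0.1000 | 0.5048 | 0.3952 | 2.929 |
| 30 | 0.0333 | 0.3436 | 0.6230 | 3.995 |
| 50 | 0.0200 | 0.2784 | 0.7016 | 4.499 |

**Symmetric walks are extremal.** Let the number of steps be an independent variable $N$ with $P(N=n)=(1-z)z^n$, $n\ge0$, and put $\theta=-\log(1-z)$. Set $K=0$ if $N=0$. For symmetric increments, Theorem 1 makes $K$ Poisson with mean $\theta$.

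**Theorem 2.** *For any atomless increment law and any $0<z<1$,*
$$P(K=1)\ge\theta e^{-\theta},\qquad E[K]\le\theta .$$
*Moreover $E[s^K]\ge e^{\theta(s-1)}$ for $0<s<1$, and the reverse inequality holds for $s>1$. Equality in any one of these holds if and only if the increments are symmetric.*

So if $p_n$ is the probability of no wick, then $\sum_{n\ge1} z^np_n\ge\sum_{n\ge1} z^n/n$, and the law $p_n\equiv1/n$ characterizes symmetry. No term-by-term inequality is claimed.

**Brownian motion and stable processes.** Let $B$ be a symmetric $\alpha$-stable Lévy process on $[0,1]$, $0<\alpha\le2$, with range $D$. The same cuts now produce infinitely many legs. Let $T_i=\xi_i\prod_{j<i}(1-\xi_j)$, where the $\xi_i$ are independent and uniform on $(0,1)$.

**Theorem 3.** *The collection of (duration, height) pairs of the legs of $B$ is distributed as*
$$\{(T_i,\;T_i^{1/\alpha}V_i):i\ge1\},$$
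*where the $V_i$ are independent copies of a positive variable $V$, independent of the $T_i$. The $\varepsilon_k$ are independent fair signs, independent of this collection, and (1) holds. With $\mathcal T$ a standard exponential variable independent of $B$, the law of $V$ is determined by*
$$E\,e^{-(r/V)^\alpha}=\frac r\alpha\,\frac{d}{dr}\log P(\mathcal T^{1/\alpha}D\le r). \tag{2}$$

For standard Brownian motion, $V=\pi/(2\kappa)$, where $\kappa$ has the Kolmogorov distribution (Section 2.5). A Brownian candle is therefore assembled from uniform variables, Kolmogorov variables and coins. This answers the need for a simple way to sample triples, for which Meilijson proposed an approximation on sub-intervals. For $\alpha<2$ we have no closed form for the law of $V$.

**Variance estimators.** By Theorem 1(c), any statistic of the candle can be Rao–Blackwellized over the coins without knowing the increment law. For example, $c^2$ becomes $\sum_{k\text{ odd}}G_k^2$. This is exactly unbiased for $nE[X_1^2]$ for every symmetric walk of finite variance.

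For zero-drift Brownian motion with variance $\sigma^2$, the estimator
$$\tilde\sigma^2=\frac{2}{7\zeta(3)}\sum_kR_k^2\qquad\text{is unbiased, with}\qquad \operatorname{Var}(\tilde\sigma^2)=\frac12\Big(\frac{93\,\zeta(5)}{49\,\zeta(3)^2}-1\Big)\sigma^4\approx0.1810\,\sigma^4. \tag{3}$$
Its efficiency relative to $c^2$ is $11.05$. Both estimators need the heights of the legs, which a candle does not report, so there is no conflict with Meilijson's Cramér–Rao bound $8.471$. Section 3 returns to estimators based on the candle alone.

**Earlier work.** Cycles entered fluctuation theory with Sparre Andersen (1954) and Spitzer (1956). The faces of the concave majorant have the law in Theorem 1(a). This yields stick-breaking representations of $(h,c)$; see Abramson & Pitman (2011), Pitman & Uribe Bravo (2012) and González Cázares & Mijatović (2022). Those results are the model for Theorems 1 and 3, but they describe one extreme at a time. Legs are different objects, and they give both extremes together.

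Cutting at alternating extremes is the device of Hammersley & Welsh (1962) for self-avoiding walks. Coupled systems like (6) below are classical in two-barrier problems (Baxter (1961)). For Brownian motion, Imhof (1992) and Vallois (1995) decomposed the path along its range process into three-dimensional Bessel pieces. The case $\alpha=2$ of Theorem 3 is a fixed-time relative of their work.

Mori, Majumdar & Schehr (2019, 2020) computed the law of $\tau$ for Brownian motion and treated double exponential increments. They conjectured $P(\tau=n)=1/(2n)$ for all symmetric continuous increments, and we know of no earlier proof. They also observed numerically that for Lévy flights the limiting density of $\tau/n$ equals $1/2$ at $\pm1$, whatever the index. Formula (8) explains this.

## 2 Derivation

Call $(x_1,\dots,x_n)$ *generic* if no sum $\sum\eta_ix_i$ vanishes, where the $\eta_i\in\{-1,0,1\}$ are not all zero. The partial sums of a generic vector are distinct, and legs with no step in common have different heights. Independent atomless increments are almost surely generic.

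### 2.1 The decomposition into legs

**Lemma 1.** *A generic path is, in exactly one way, a concatenation of legs whose directions alternate and whose heights first increase and then decrease. Either phase may be empty. The tallest leg joins the two global extremes.*

*Proof.* Let $t_0<t_1$ be the times of the global extremes. Suppose $k\ge1$, $t_k<n$, and $Z_{t_k}$ is one extreme of the path on $[t_k,n]$. Let $t_{k+1}$ be the time of the other extreme. Then $[t_k,t_{k+1}]$ is a leg, and its direction is opposite to that of the previous one. Its height is the range over $[t_k,n]$, so the heights decrease. Also $Z_{t_{k+1}}$ is an extreme on $[t_{k+1},n]$, so the construction continues until it reaches $n$. The same construction runs backwards from $t_0$ to $0$.

Conversely, take any concatenation as in the statement. Moving outwards from the tallest leg, each leg starts at an end of the interval of values of its inner neighbour, points into that interval, and is shorter. The intervals of values on each side are therefore nested. Hence the tallest leg joins the global extremes, and each further cut is the one made above. ∎

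### 2.2 The candle in terms of the signs

To *orient* a downward leg, negate all its increments.

**Lemma 2.** *Fix $K$ upward legs whose increments together are generic. Exactly $2^K$ paths have these as their oriented legs, one for each value of $(\varepsilon_1,\dots,\varepsilon_K)$. Each of them satisfies (1).*

*Proof.* By Lemma 1, such a path is built by choosing the direction of the tallest leg, and then attaching the other legs in decreasing order of height, each on the left or on the right. Alternation forces their directions.

After $k$ legs are placed, the first has direction $\varepsilon_k$. Since directions alternate, the last has direction $\varepsilon'_k=(-1)^{k-1}\varepsilon_k$. An attachment on the left gives $\varepsilon_{k+1}=-\varepsilon_k$, and one on the right gives $\varepsilon_{k+1}=\varepsilon_k$. This proves the bijection.

Attachments do not move the extremes. With one leg, $h+l=\varepsilon_1R_1$. An attachment on the right leaves $h+l$ unchanged. One on the left moves the open by $-\varepsilon_{k+1}R_{k+1}$, and so adds $2\varepsilon_{k+1}R_{k+1}$ to $h+l$. In both cases the change is $(\varepsilon_{k+1}-\varepsilon_k)R_{k+1}$. Summing by parts,
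$$h+l=\sum_k\varepsilon_kG_k .$$
The same argument at the closing end gives $2c-(h+l)=\sum_k\varepsilon'_kG_k$. Together with $h-l=\sum_kG_k$, these are (1). ∎

### 2.3 Counting signed orderings: proofs of Theorem 1 and Corollary 1

Fix generic magnitudes $x_1,\dots,x_n>0$. For nonempty $A\subset\{1,\dots,n\}$, let $b(A)$ be the number of signed orderings of $(x_i)_{i\in A}$ that form an upward leg.

By Lemmas 1 and 2, the $2^nn!$ signed orderings of all the magnitudes correspond bijectively to the following data:

- a partition $\mathcal P$ of $\{1,\dots,n\}$;
- an upward leg made from each block;
- a vector of $|\mathcal P|$ signs.

Hence
$$2^nn!=\sum_{\mathcal P}\prod_{A\in\mathcal P}2b(A).$$
Counting permutations by their cycles gives
$$2^nn!=\sum_{\mathcal P}\prod_{A\in\mathcal P}2^{|A|}(|A|-1)!\,.$$
Both identities hold for every subset of the magnitudes. By induction on $n$, the terms with at least two blocks agree, so the one-block terms agree too. Thus
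$$2b(A)=2^{|A|}(|A|-1)!, \tag{4}$$
whatever the magnitudes are.

Now choose the signed ordering uniformly. By (4), the partition equals $\mathcal P$ with probability $\prod_{A\in\mathcal P}(|A|-1)!/n!$. This is the law of the cycle partition of a uniform permutation. Given $\mathcal P$, the oriented legs are independent and uniform among their possibilities, and the signs are uniform and independent of them.

A symmetric walk is a uniform signed ordering of i.i.d. magnitudes. This proves (a) and (c). The law of $\mathcal P$ does not depend on the magnitudes, so given $\mathcal P$ the blocks carry independent i.i.d. samples. By (4), conditioning an $m$-step walk to be an upward leg does not change the law of its unordered magnitudes, and it makes the ordering uniform among the upward legs. So each oriented leg is a walk conditioned in this way, which proves (b). ∎

The argument for (a) and (c) applies to any almost surely generic increments whose law is invariant under permutations and sign changes. It therefore allows a random volatility common to the window.

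*Proof of Corollary 1.* (i) There is no wick exactly when $K=1$, which has probability $1/n$. The upper wick vanishes when $h=0$ or $h=c$. These events are disjoint, and each has Sparre Andersen's probability $u_n$. The lower wick is similar, and inclusion–exclusion finishes the proof.

(ii) A uniform permutation has on average $1/m$ cycles of length $m$, and deleting such a cycle leaves a uniform permutation of $n-m$ objects. The corresponding leg is the tallest with probability $P(Y_m>D_{n-m})$. Its direction is a fair coin.

(iii) For geometric $N$, the numbers of cycles of lengths $m=1,2,\dots$ are independent Poisson variables with means $z^m/m$ (Shepp & Lloyd (1966)). By Theorem 1(b),
$$\text{the (duration, height) pairs form a Poisson process with intensity }\ \frac{z^m}{m}P(Y_m\in dr). \tag{5}$$
The event $D_N\le r$ says that no height exceeds $r$. Computing its probability from (5) gives the formula.

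(iv) By the nesting in Lemma 1, each leg up to and including the tallest ends at a record, and contains only records of its own direction. There are no later records. So the number of changes is the number of legs attached on the left, which given $K$ is Binomial$(K-1,\frac12)$. Finally, the number of cycles minus one is a sum of independent Bernoulli$(1/j)$ variables, $2\le j\le n$. ∎

### 2.4 Asymmetric increments: proof of Theorem 2

Define finite atomless measures on $(0,\infty)$ by
$$\nu_\pm(dr)=\sum_{m\ge1}z^m\,P(\text{the $m$-step walk is a leg of direction $\pm$, with height in }dr).$$
For complex $s$ put
$$U_\pm(r)=1+\sum_{k\ge1}s^k\int_{r>r_1>\dots>r_k>0}\nu_\pm(dr_1)\,\nu_\mp(dr_2)\,\nu_\pm(dr_3)\cdots ,$$
with $k$ alternating factors in the $k$-th term. That term is at most $|s|^k(\|\nu_+\|+\|\nu_-\|)^k/k!$ in modulus. So $U_\pm$ is entire in $s$, and is continuous and of bounded variation in $r$, with
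$$dU_\pm=s\,U_\mp\,d\nu_\pm,\qquad U_\pm(0)=1. \tag{6}$$

Disjoint blocks of increments are independent. Summing over the decompositions of Lemma 1 according to the tallest leg gives
$$F(s):=e^{\theta}E[s^K]=1+s\int\big(U_-^2\,d\nu_++U_+^2\,d\nu_-\big)=U_+(\infty)\,U_-(\infty),$$
where the last equality is the product rule. The product rule also gives
$$d\,\mathrm{Re}\big(U_+\overline{U_-}\big)=\mathrm{Re}(s)\,\big(|U_-|^2d\nu_++|U_+|^2d\nu_-\big).$$
Hence $|F(s)|\ge1$ whenever $\mathrm{Re}\,s\ge0$.

So $\Phi=\log|F|$ is nonnegative and harmonic in the right half-plane, and continuous up to its boundary. Its Poisson representation reads, for real $s>0$ and some $\beta\ge0$,
$$\frac{\Phi(s)}{s}=\beta+\frac1\pi\int_{-\infty}^\infty\frac{\Phi(iy)}{s^2+y^2}\,dy .$$
Therefore $\Phi(s)/s$ is either constant or has strictly negative derivative. On the real axis,
$$\Phi(0)=0,\qquad \Phi(1)=\theta,\qquad \Phi'(0)=e^\theta P(K=1),\qquad \Phi'(1)=E[K].$$
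All the inequalities follow, and all are strict unless $\Phi$ is linear on $(0,\infty)$.

For symmetric increments $K$ is Poisson, so $\Phi$ is linear. Conversely, suppose it is linear. Then $\|\nu_+\|+\|\nu_-\|=\Phi'(0)=\theta$. Take $s=1$, and put $\rho=\log(U_+/U_-)$ and $w=\log(U_+U_-)$. Then $w$ increases from $0$ to $\theta$, and $|d\rho|\le dw$. By (6),
$$d\nu_\pm=\tfrac12e^{\pm\rho}(dw\pm d\rho).$$
Adding these and integrating,
$$\|\nu_+\|+\|\nu_-\|-\theta=\int(\cosh\rho-1)\,dw+\cosh\rho(\infty)-1. \tag{7}$$

The left side is zero, so $\rho=0$ almost everywhere with respect to $dw$, and hence with respect to $|d\rho|$. Then $d(\rho^2)=0$, so $\rho\equiv0$ and $\nu_+=\nu_-$. The sequence of signed heights is now invariant in law under negation, and so is its sum $Z_N$. If $\varphi$ is the characteristic function of $X_1$, that of $Z_N$ is $(1-z)/(1-z\varphi)$. Hence $\varphi$ is real. ∎

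### 2.5 The Brownian leg, and three applications of Theorem 3

Theorem 3 is proved in the Appendix. For standard Brownian motion, $P(\mathcal T^{1/2}D\le r)=\tanh^2(r/\sqrt2)$ (Imhof (1985)). Then (2) gives
$$E\,e^{-r^2/V^2}=\frac{\sqrt2\,r}{\sinh(\sqrt2\,r)} .$$
This is the Laplace transform of $4\kappa^2/\pi^2$, where $P(\kappa>x)=2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2x^2}$ (Biane, Pitman & Yor (2001)). So $V=\pi/(2\kappa)$ in law.

**The estimator (3).** Integrating the transform gives
$$E[V^2]=\int_0^\infty\frac{\lambda^2\,d\lambda}{\sinh\lambda}=\frac72\zeta(3),\qquad E[V^4]=\frac12\int_0^\infty\frac{\lambda^4\,d\lambda}{\sinh\lambda}=\frac{93}4\zeta(5).$$
In law, $\sum R_k^2=\sigma^2\sum T_iV_i^2$. Since $\sum T_i=1$ and $E\sum T_i^2=\frac12$, (3) follows.

**Sampling.** Let $M(r)$ be the number of heights above $r$. Formula (1) says that $h$, $l$ and $c$ are integrals over $r$ of functions of $M(r)$ and $\varepsilon_{M(r)}$.

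Keep only the first $m$ sticks, and use the same coins. Then $M(r)$ is unchanged above the tallest omitted height. So $h$ and $l$ change by at most that height, and $c$ by at most twice that height.

For Brownian motion the tallest omitted height is distributed as $(1-T_1-\dots-T_m)^{1/2}D$, with independent factors. Since $E[D^2]=4\log2$ (Feller (1951)), its mean square is $2^{-m}\cdot4\log2$.

**The time between the extremes.** The stick $T_1$ is a size-biased pick and is uniform. The remaining sticks are an independent copy scaled by $1-T_1$. So for every $\alpha$, the density of $\tau$ is
$$f(y)=\frac1{2|y|}\,P\big(|y|^{1/\alpha}V>(1-|y|)^{1/\alpha}D\big),\qquad 0<|y|<1, \tag{8}$$
with $V$ and $D$ independent. In particular $f(y)\to\frac12$ as $|y|\to1$.

## 3 Heavy tailed random walks: finite variance thresholds

Meilijson observed that the wicks have lighter tails than the body, and that in simulations $S_2$ pulls away from $S_1$ as the tails get heavier. The legs make this exact.

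**Proposition 1.** *Let $n\ge3$, and let the increments be symmetric and atomless with $P(|X_1|>x)\sim ax^{-\alpha}$, where $a,\alpha>0$. The tails of $C$, $\max(\Delta,\delta)$ and $\min(\Delta,\delta)$ have exact orders $x^{-\alpha}$, $x^{-2\alpha}$ and $x^{-3\alpha}$. The quadratic forms in $S_2$ with finite variance are those of Table 2. If $\alpha\le2$, no nonzero quadratic form in $S_1$ has finite variance.*

**Table 2. Quadratic forms in $(C,\Delta,\delta)$ with finite variance**

| tail parameter | forms |
|---|---|
| $\alpha>4$ | all |
| $2<\alpha\le4$ | those with no $C^2$ term |
| $4/3<\alpha\le2$ | multiples of $\Delta\delta$ |
| $\alpha\le4/3$ | zero only |

*Proof.* Suppose the tallest leg is upward; the other case is its reflection. The lower wick is at most $-l$, which by nesting is at most the tallest height on the left. The upper wick is at most $h-c$, which is at most the tallest height on the right. So, with $R_k=0$ for $k>K$,
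$$C\le R_1,\qquad \max(\Delta,\delta)\le R_2,\qquad \min(\Delta,\delta)\le R_3 .$$
Each of the $k$ tallest legs contains a step of size at least $R_k/n$. Hence $R_k\le nA_k$, where $A_k$ is the $k$-th largest of the $|X_i|$. This gives the upper bounds on the tails.

Every quadratic monomial is at most $n^2A_1^2$. Every one other than $C^2$ is at most $n^2A_1A_2$. Finally, $\Delta\delta\le n^2(A_1A_2A_3)^{2/3}$. By independence, these three bounds are square integrable when $\alpha>4$, $\alpha>2$ and $\alpha>4/3$ respectively.

For the converse, fix $v=(C_0,\Delta_0,\delta_0)$ with $C_0>0$ and exactly $k-1$ positive wicks. The increments
$$(-\delta_0,\ \delta_0+C_0+\Delta_0,\ -\Delta_0,\ 0,\dots,0)$$
produce $v$, and exactly $k$ of them are nonzero. For large $x$, the vector $(X_i/x)$ lies in a given neighbourhood of this one with probability at least a constant times $x^{-k\alpha}$. By continuity, the same bound holds for $S_2/x$ and any given neighbourhood of $v$. This gives the lower bounds on the tails.

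It also shows that a quadratic form $Q$ with $Q(v)\ne0$ has $E[Q^2]=\infty$ when $k\alpha\le4$. So a form of finite variance must vanish on the ray $\Delta=\delta=0$ if $\alpha\le4$. It must vanish on both faces $\Delta=0$ and $\delta=0$ if $\alpha\le2$, and everywhere if $\alpha\le4/3$. This proves Table 2.

The sign of $c$ is independent of $S_2$, so Table 2 applies separately on $\{c>0\}$ and on $\{c<0\}$. On these events $\Delta\delta$ equals $l(c-h)$ and $h(c-l)$ respectively. For $\alpha\le2$, a form in $(c,h,l)$ with finite variance must be a multiple of both polynomials, so it is zero. ∎

This accounts for Meilijson's results at $1.5$ degrees of freedom. With $n=50$, his regression gives the $\Delta\delta$ term weight $0.1724$, and no other term more than $0.0209$. The empirical variances are $6.5$ for $S_2$ and $28.4$ for $S_1$. In the population, the best $S_2$ form of mean one is exactly a multiple of $\Delta\delta$, while every nonzero $S_1$ form has infinite variance.

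## 4 Appendix: proof of Theorem 3

Run $B$ on $[0,\mathcal T]$. We use the following standard fact (Millar (1977); see also Bertoin (1996), Chapter VI). Since $0$ is regular for both half-lines, the supremum over a fixed interval, left limits included, is almost surely reached at exactly one time. That time is interior and is a continuity point. The same holds for the infimum. The fact applies simultaneously to $[0,\mathcal T]$ and to all $[0,q]$ and $[q,\mathcal T]$ with rational $q\in(0,\mathcal T)$.

**The legs.** Let $t_0<t_1$ be the times of the global extremes. Suppose $t_k<\mathcal T$ is a continuity point at which $B$ has its unique maximum over $[t_k,\mathcal T]$. Near $t_k$ the path stays away from its infimum over that interval. So this is also the infimum over $[q,\mathcal T]$ for a rational $q$ just above $t_k$. It is therefore reached at a unique continuity point $t_{k+1}<\mathcal T$. Minima, and the cuts to the left of $t_0$, are treated in the same way.

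The times $t_k$ increase to a limit $t_\infty$, at which $B$ has a left limit. So the heights tend to zero. Each height is the range of the remaining path, so $B$ is constant on $[t_\infty,\mathcal T]$, which forces $t_\infty=\mathcal T$. Likewise $t_{-k}\downarrow0$. The durations thus sum to $\mathcal T$.

**Approximation.** Consider the walk $B(j\eta)$, $0\le j\le\lfloor\mathcal T/\eta\rfloor$. Each extreme used above is unique and occurs at a continuity point. By induction outwards from the tallest leg, each cutting time of the walk and its value converge almost surely, as $\eta\to0$, to those of $B$. Outside a large finite set of legs, the total duration and all the heights are then as small as desired.

Let $\Pi_\eta$ and $\Pi$ be the collections of (duration, height) pairs of the walk and of $B$, with durations in the time scale of $B$. It follows that $\sum_{\Pi_\eta}g\to\sum_\Pi g$ almost surely, for every continuous $g\ge0$ with compact support in $(0,\infty)\times[0,\infty]$.

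**The Poisson limit.** The walk has a geometric number of steps, with $z=e^{-\eta}$. By (5), $\Pi_\eta$ is Poisson with intensity $e^{-t}\Lambda_\eta(dt,dr)$. Here $\Lambda_\eta$ gives mass $1/m$ to the duration $t=m\eta$, with height distributed as $\eta^{1/\alpha}Y_m$, where $Y_m$ refers to the walk of mesh $1$.

The duration marginals of $\Lambda_\eta$ converge vaguely to $dt/t$, so the $\Lambda_\eta$ are vaguely relatively compact as $\eta\to0$. For any limit point $\Lambda$, convergence of Laplace functionals shows that $\Pi$ is Poisson with intensity $e^{-t}\Lambda$. Hence $\Lambda$ is unique, and it is carried by finite positive heights.

The map $(t,r)\mapsto(\lambda t,\lambda^{1/\alpha}r)$ sends $\Lambda_\eta$ to $\Lambda_{\lambda\eta}$, so it preserves $\Lambda$. In the coordinates $t$ and $v=rt^{-1/\alpha}$, the measure $\Lambda$ is invariant under dilations of $t$ and has marginal $dt/t$. It therefore equals $(dt/t)\,P(V\in dv)$ for some positive variable $V$.

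Thus the durations are Poisson points of intensity $e^{-t}dt/t$, marked by independent copies of $V$. Divided by their sum $\mathcal T$ and put in size-biased order, such points are distributed as $(T_i)$ (Kingman (1993), Chapter 9). Since $t\mapsto\mathcal T^{-1/\alpha}B(\mathcal Tt)$ is a copy of $B$ on $[0,1]$, the representation of the legs follows.

The heights in $\Pi$ have intensity $(\alpha/r)\,E[e^{-(r/V)^\alpha}]\,dr$. The range over $[0,\mathcal T]$ is the largest of them, and it is distributed as $\mathcal T^{1/\alpha}D$. This gives (2).

**The coins.** The intensity of the heights has no atoms, so the heights are almost surely distinct. For each $k$, the $k$ tallest legs of the walk therefore converge to those of $B$, and eventually have the same directions and the same order in time. So the signs $\varepsilon_1,\dots,\varepsilon_k$ converge, and Theorem 1(c) passes to the limit. The terms of (1) beyond the $k$-th contribute at most $R_{k+1}$, which tends to zero as $k\to\infty$. Hence (1) passes to the limit as well. ∎
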